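# Structure Determines Position on Noisy Bounded-Degree Graphs: A Volume Law for Structure-Aware Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-aware Transformers apply global attention to representations of $k$-hop neighborhoods, and are usually contrasted with position-aware models. We show that on bounded-degree graphs with slightly noisy attributes, structure determines approximate position once receptive fields contain a large constant times $\log n$ nodes. The key result is a volume law. If the attributes are independent or Markov, and no value has conditional probability above $1-\varepsilon$, then the $k$-subtree of a node equals any given tree with probability at most $e^{-cN}$. Here $N$ is the size of its $k$-hop neighborhood, and $c>0$ depends only on $\varepsilon$ and the maximum degree. Above the logarithmic volume, a randomized structure-aware Transformer with polylogarithmic attention depth and width, unrestricted node-wise maps and no positional encoding can therefore approximate all distances to a marked node. Conversely, for independent attributes and receptive fields below a small multiple of $\log n/\log\log n$, attention of any size improves binary node classification by only $o(1)$ over the best $k$-hop rule. For a connectivity task on vertex-transitive graphs, the critical volume is $\Theta(\log n)$, whereas linear attention and virtual nodes with $b$ global bits need volume $\Omega(n/b)$. The results concern expressivity, and their constants are far from practical.

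## 1. Introduction

Node representations are commonly divided into two kinds (You et al., 2019). A *structure-aware* representation describes the neighborhood of a node. A *position-aware* representation reveals its distances to other nodes. Message passing produces the first kind, and positional encodings are added to supply the second.

The Structure-Aware Transformer (SAT) of Chen, O'Bray and Borgwardt (2022) is designed around this distinction. It computes queries and keys from $k$-hop neighborhoods and lets all nodes attend to each other. Its authors prove that, under uniqueness assumptions that can be met by adding noise, attention preserves the distinctions made by the local extractor. They also observe that positional encodings add comparatively little once structure is present.

Their analysis leaves open what attention *adds* to the extractor, and how large $k$ must be before it adds anything. Attention sees all neighborhoods at once. If their overlaps can be recognized, they can be assembled into a map of the graph. The difficulty is that a message passing extractor sees only an unfolded tree, which does not record which of its vertices are copies of the same node. We prove that on every bounded-degree graph this tree nevertheless retains an amount of entropy proportional to the size of the neighborhood.

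**Contribution.** Throughout, the maximum degree, the finite attribute alphabet and the noise level are fixed.

- We prove that the min-entropy of a noisy $k$-subtree is linear in the number of nodes within $k$ hops (Theorem 1). The graph is arbitrary, and the noise may be weak and correlated.
- We deduce that if all neighborhoods contain $C\ln n$ nodes, slightly deeper subtrees determine approximate shortest-path distances with high probability (Theorem 2). A randomized SAT computes the distances to a marked node in polylogarithmically many attention layers (Theorem 3).
- For independent attributes, we show that attention is asymptotically redundant for binary node classification below volume $c'\ln n/\ln\ln n$. On planar and vertex-transitive graphs this holds up to $c'\ln n$ (Theorem 4).
- For a connectivity task on vertex-transitive graphs, we obtain matching bounds and an exponential gap in volume between softmax attention and linear attention with polylogarithmically many global bits (Corollary 5).

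Sections 2 and 3 give context and definitions. Sections 4 and 5 state the results, which are proved in the Appendix.

## 2. Related Work

**Position and structure.** You et al. (2019) note that structure determines position when all neighborhoods are non-isomorphic, but that the resulting map memorizes one graph. Our decoder is the same for all graphs, because it also reads the collection of subtrees available to attention. Random node initialization (Abboud et al., 2021; Sato et al., 2021) uses features rich enough to serve as identifiers. We allow binary attributes that are almost deterministic.

**Shotgun assembly.** Mossel and Ross (2019) introduced reconstruction from random neighborhoods. They showed that unique overlaps suffice, found the scale $(\log n)^{1/D}$ for labeled $D$-dimensional lattices, and proposed studying dependent labels. Later work treats lattices more sharply (Ding and Liu, 2023; Gaudio et al., 2026) and covers the hypercube (Przykucki et al., 2022). These papers obtain exact reconstruction for particular graphs from full labeled neighborhoods. We borrow the overlap principle and obtain approximate geometry for every bounded-degree graph from unfolded trees alone.

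**Color refinement under noise.** Smoothed analyses of graph isomorphism perturb edges between arbitrary pairs of nodes (Gaudio et al., 2022; Anastos et al., 2024). Walk counts and short anonymous algorithms are known to identify the nodes of random graphs (Verbitsky and Zhukovskii, 2023; Rybicki et al., 2026). In our model the edges are adversarial and stay fixed. We know of no earlier entropy bound linear in the volume in this setting.

**Graph Transformers.** Sanford et al. (2024a,b) simulate parallel algorithms by Transformers on indexed tokens, and prove communication lower bounds for restricted architectures. Our simulation follows their idea and uses the hashing idea of Aamand et al. (2022). The new ingredient is that adequate indices can be extracted from the graph itself. Cai et al. (2023) relate virtual nodes to linear attention, and our lower bound treats the two together.

## 3. Background

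Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and maximum degree at most $\Delta$, where $\Delta\ge2$. Each node has an attribute $x_v$ in a finite set $\mathcal X$, which we identify with $\{0,\dots,|\mathcal X|-1\}$. The distance $d$ is infinite between components.

We write $B_k(v)$ and $\Sigma_k(v)$ for the ball and the sphere of radius $k$. The *volume* $|B_k(v)|$ is at most $\Delta^{k+1}$. The *$k$-subgraph* $S_k(v)$ is the isomorphism type of the rooted attributed graph induced on $B_k(v)$. The *$k$-subtree* is defined by
$$T_0(v)=x_v,\qquad T_{k+1}(v)=\big(x_v,\{\!\{T_k(u):uv\in E\}\!\}\big).$$
It is the depth-$k$ Weisfeiler–Leman color, which is what $k$ rounds of message passing can extract (Xu et al., 2019). We write $\theta|_j$ for the truncation of a tree $\theta$ to depth $j$.

### 3.1. Structure-Aware Transformers

Given node states $z_u$, a head of SAT computes
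$$\text{SA-attn}(v)=\sum_u\frac{\exp\langle W_Q\varphi(v),W_K\varphi(u)\rangle}{\sum_w\exp\langle W_Q\varphi(v),W_K\varphi(w)\rangle}\,W_Vz_u .$$
The extractor $\varphi$ is a function of the subtree or subgraph of some radius, labeled by the current states. The head outputs are scaled by $\max(\deg v,1)^{-1/2}$ and added to the state, and a node-wise map follows. We include the isolated [CLS] token used by Chen et al. (2022).

We omit normalization layers and allow arbitrary node-wise and message functions. Parameters may depend on $n$. The *radius* of a model is the sum of its extractor radii, the first of which is at least one. A layer of radius zero is plain attention.

There is no positional encoding. A random walk encoding with $p$ steps can be accommodated by adding $\lfloor p/2\rfloor+1$ to the radius.

### 3.2. Noisy Attributes

Let $0<\varepsilon\le1/2$. Random attributes are **$\varepsilon$-noisy** if the following holds for every set $I$ of pairwise non-adjacent nodes. Conditionally on all attributes outside $I$, those in $I$ are independent, and each takes any given value with probability at most $1-\varepsilon$.

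For example, let an adversary choose the graph and its attributes from an alphabet of size at least two. Resampling each attribute uniformly and independently with probability $2\varepsilon$ makes them $\varepsilon$-noisy. Ising and Potts models with bounded couplings and fields also qualify at every positive temperature, for a suitable $\varepsilon$.

## 4. From Structure to Position

### 4.1. The Volume Law

Our main result bounds the probability of every possible output of the subtree extractor.

**Theorem 1.** *For every $\Delta$ and $\varepsilon$ there is $c=c(\Delta,\varepsilon)>0$ with the following property. Let $G$ have maximum degree at most $\Delta$ and $\varepsilon$-noisy attributes. For every node $v$, every $k\ge0$ and every tree $\tau$,*
$$\Pr\big[T_k(v)=\tau\ \big|\ (x_u)_{u\notin B_k(v)}\big]\le\exp\big(-c\,|B_k(v)|\big).$$

The exponent is optimal up to a constant on every graph, since some tree has probability at least $|\mathcal X|^{-|B_k(v)|}$. The degree bound is necessary: a complete graph with binary attributes has at most $2n$ possible $k$-subtrees.

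To see the difficulty, take a breadth-first tree of the ball and guess, for each node, which subtree of its parent belongs to it. The guesses determine all attributes, which gives the bound $(\Delta(1-\varepsilon))^{|B_k(v)|}$. This is vacuous for binary attributes, because guessing costs more than the attributes contribute.

The proof guesses only at centers spaced $L$ levels apart. Each center contributes a factor $(1-\varepsilon)^L$, and we show that its subtree can usually be guessed from $e^{o(L)}$ candidates. Where the graph grows slowly, there are few candidates to begin with. Where it grows quickly, attributes that are already revealed rule out the distant candidates.

### 4.2. Recovering Distances

Put $C=8/c$, and suppose that the radius $r$ satisfies
$$|B_r(v)|\ge C\ln n\quad\text{for all }v\in V.\tag{1}$$
For an integer $s\ge1$, let $Q$ be the graph obtained from $G$ by merging nodes with the same $(r+s)$-subtree. Write $d_Q(u,v)$ for the distance between the images of $u$ and $v$.

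The graph $Q$ can be built from the set of $(r+s+1)$-subtrees alone: join the truncation of each tree to the subtrees at its children.

**Theorem 2.** *Let $G$ have maximum degree at most $\Delta$ and $\varepsilon$-noisy attributes, and assume (1). With probability at least $1-\frac1{2n^2}$, any two nodes with the same $r$-subtree are within distance $2r$, and for all $u,v$ and $s\ge1$,*
$$d_Q(u,v)\le d(u,v)\le\Big(1+\frac{2r}{s}\Big)d_Q(u,v)+2r.\tag{2}$$
*Suppose in addition that the attributes are independent and that each value has probability at least $\varepsilon$ at each node. Then there is $\eta=\eta(\Delta,\varepsilon)>0$ such that, with the same probability, these conclusions hold simultaneously for every modification of the attributes that changes at most an $\eta$ fraction of each $r$-ball.*

On a family of expanders, (1) holds with $r=O(\log\log n)$. Subtrees of depth $O(\log\log n)$ then give all distances within a factor $1.01$ and an additive $O(\log\log n)$, although the diameter has order $\log n$. Some additive error is unavoidable, because sibling leaves with equal attributes have equal subtrees at every depth.

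### 4.3. Computing Positions with Attention

The information in Theorem 2 is accessible to a shallow and narrow model. Suppose that one node $v_0$ carries an additional mark.

**Theorem 3.** *Fix $\Delta$, $\varepsilon$, $\mathcal X$ and $\delta\in(0,1)$. For all $n$, $r$ and $s\ge1$ with $r+s\le n$, there is a SAT with $2(r+s)$ random integer parameters, drawn independently of the input, that has the following properties.*

1. *Its first layer uses an $(r+s+1)$-subtree extractor, and all other layers have radius zero. Its numbers of layers, heads and coordinates are $(\log n)^{O(1)}$, and $O(\log n)$-bit precision suffices.*
2. *On every $n$-node graph of maximum degree at most $\Delta$ that satisfies (1) and has $\varepsilon$-noisy attributes, with probability at least $1-1/n$ it outputs values $\hat d(v)\in[0,\infty]$ such that*
$$\frac{\hat d(v)}{1+\delta}\le d(v,v_0)\le\Big(1+\frac{2r}s\Big)\hat d(v)+2r\quad\text{for all }v.$$

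In particular, $\hat d(v)$ is finite exactly on the component of $v_0$. As in the original architecture, the extractor enters only through queries and keys.

### 4.4. Attention Below the Threshold

A *$k$-hop rule* predicts $g(S_k(v))\in\{0,1\}$ at every node, for a fixed function $g$. A *radius-$k$ model with a $b$-bit summary* predicts $g_Z(S_k(v))$. Here the $2^b$ rules $g_z$ are fixed, and $Z\in\{0,1\}^b$ is any function of the entire input.

This class includes message passing interleaved with finite-precision virtual nodes or linear attention (Katharopoulos et al., 2020). In those models, $Z$ lists the global vectors and matrices computed by all layers.

The *accuracy* of a model is the fraction of nodes it labels correctly.

**Theorem 4.** *Fix a graph of maximum degree at most $\Delta$ and labels $y\in\{0,1\}^V$. Let the attributes be independent, with laws that may depend on the node. Put $W=\max_v|B_k(v)|$, and let $a_k$ be the best expected accuracy of a $k$-hop rule.*

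1. *Every radius-$k$ model with a $b$-bit summary has expected accuracy at most $a_k+\sqrt{Wb/(2n)}$.*
2. *There is $c'=c'(\Delta,|\mathcal X|)>0$ such that, for large $n$ and $W\le c'\ln n/\ln\ln n$, every SAT of radius $k$ has expected accuracy at most $a_k+n^{-1/5}$. If $G$ is planar or vertex-transitive, $W\le c'\ln n$ suffices.*

The second statement places no limit on depth, width or precision, and it covers subgraph extractors. The competing $k$-hop rule may be tuned to the graph, the labels and the attribute laws, but not to the realized attributes.

## 5. Comparison of Architectures

We now apply the bounds to a single task. Let $G$ consist of two disjoint copies of a connected vertex-transitive graph of degree at most $\Delta$. Draw all attributes independently from a fixed non-degenerate law on $\mathcal X$, and mark one node. Each node must decide whether it lies in the marked copy. Write $W=|B_k(v)|$.

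**Corollary 5.** *There are constants $c',C'>0$, depending only on $\Delta$ and the attribute law, such that the following hold for this task when $n$ is large.*

1. *If $W\ge C'\ln n$, a SAT as in Theorem 3, of radius at most $k$, labels every node correctly with probability at least $1-1/n$.*
2. *If $W\le c'\ln n$, every SAT of radius $k$ has expected accuracy at most $1/2+o(1)$.*
3. *A radius-$k$ model with a $b$-bit summary, $b\ge1$, reaches expected accuracy $0.6$ only if $Wb\ge n/100$.*

Table 1 converts these volumes into radii.

**Table 1.** Radius required for the two-copy task.

| Each copy | SAT | Linear attention or virtual node, $b$ bits |
|---|---|---|
| Cycle | $\Theta(\log n)$ | $\Omega(n/b)$ |
| Torus $\mathbb Z_m^D$, fixed $D$ | $\Theta((\log n)^{1/D})$ | $\Omega((n/b)^{1/D})$ |
| Vertex-transitive expander | $\Theta(\log\log n)$ | $\Omega(\log(n/b))$ |

Chen et al. (2022) suggest linear attention as a way to reduce the cost of SAT. On this task, with polylogarithmically many global bits, that substitution raises the required volume from $\log n$ to $n^{1-o(1)}$.

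## 6. Discussion

On bounded-degree graphs with noisy attributes, the volume of the receptive field governs what structure-aware attention can contribute. Well below $\log n$, with independent attributes, a local rule classifies nodes almost as well. Above a constant times $\log n$, subtrees act as approximate addresses, and attention can assemble them into the geometry of the graph.

**Limitations.** The proof gives $c=\exp(-O(\varepsilon^{-5}\ln^6\Delta))$, so it does not predict the best $k$ on benchmarks. We do not analyze training. The upper bounds use the smallest ball and the lower bounds use the largest, and a factor $\log\log n$ remains between them on general graphs.

**Future work.** It would be useful to know whether $c$ can be polynomial in $\varepsilon/\Delta$. Another question is whether a volume law holds without attributes, when the noise consists of random edge deletions.

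# Appendix

Section A collects elementary facts about subtrees and noise. Section B proves the results in the order in which they were stated.

## A. Background on Subtrees and Noise

For a fixed graph, $T_j(a)$ depends only on the attributes in $B_j(a)$. Its vertices at level $\ell$ correspond to the walks of length $\ell$ from $a$. This gives the first two facts below.

**(F1) Lists.** For a tree $\theta$, let $D_\ell(\theta)$ be the *set* of distinct subtrees rooted at its level $\ell$. For $\ell\le j$,
$$D_\ell(T_j(a))=\{T_{j-\ell}(u): u\text{ ends a walk of length }\ell\text{ from }a\}.$$
This set has at most $|B_\ell(a)|$ elements.

**(F2) Sums.** The tree $T_j(a)$ determines $\sum_u\omega_ux_u$, where $\omega_u$ counts the walks of length $j$ from $a$ to $u$. We have $\omega_u\ge1$ on $\Sigma_j(a)$. Hence, for $u\in\Sigma_j(a)$ and all other attributes fixed, at most one value of $x_u$ produces a prescribed tree.

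**(F3) Successive conditioning.** Let $E_1,\dots,E_q$ be events and let $U_1,\dots,U_q\subseteq U$ be node sets. Suppose that $E_1,\dots,E_{i-1}$ do not depend on the attributes in $U_i$, and that $\Pr[E_i\mid(x_u)_{u\notin U_i}]\le p_i$. Then
$$\Pr\big[E_1\cap\dots\cap E_q\mid(x_u)_{u\notin U}\big]\le p_1\cdots p_q.$$
To see this, condition on the attributes outside $U_q$ and use induction.

**(F4) Breadth-first order.** Run a breadth-first search from $v$. If $u$ has depth $i$, then its ancestor at depth $h$ is the earliest node of
$$A_h=\{w\in\Sigma_h(v):d(w,u)\le i-h\}.$$
Indeed, $A_{h-1}$ consists of the neighbors of $A_h$ in $\Sigma_{h-1}(v)$. The parent of a node is its earliest neighbor in the preceding sphere, and the parent map weakly preserves the search order. So the earliest node of $A_{h-1}$ is the parent of the earliest node of $A_h$. Downward induction from $A_i=\{u\}$ proves the claim.

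**Lemma A.1.** *For $\varepsilon$-noisy attributes and a nonempty sphere $\Sigma_j(a)$, every tree $\sigma$ satisfies*
$$\Pr\big[T_j(a)=\sigma\mid(x_u)_{u\notin\Sigma_j(a)}\big]\le\sqrt{\frac{\Delta+1}{\varepsilon|\Sigma_j(a)|}}.$$

*Proof.* Choose a set $I\subseteq\Sigma_j(a)$ of at least $|\Sigma_j(a)|/(\Delta+1)$ pairwise non-adjacent nodes, and condition on all attributes outside $I$. Generate each $x_u$, $u\in I$, by drawing two independent samples from its law and selecting one with a fair coin. The two samples differ with probability at least $\varepsilon$. So the number $J$ of nodes where they differ dominates $\mathrm{Bin}(|I|,\varepsilon)$.

Given the samples, the sum in (F2) is a constant plus $J$ nonzero terms with independent uniform signs. By Erdős (1945), such a sum takes any value with probability at most $2^{-J}\binom J{\lfloor J/2\rfloor}\le(J+1)^{-1/2}$. Finally,
$$\mathbb E(J+1)^{-1/2}\le\big(\mathbb E(J+1)^{-1}\big)^{1/2}\le(\varepsilon|I|)^{-1/2}.\qquad\square$$

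## B. Theoretical Analysis

### B.1. Proof of Theorem 1

Set
$$t=\lceil64\varepsilon^{-1}\ln\Delta\rceil,\qquad m=t^3,\qquad\rho=t^4,\qquad L=t^5,\qquad c=\Delta^{-10L}.$$
Then $t\ge64$, $t\ge1/\varepsilon$ and $m^2=tL$. Let $N=|B_k(v)|$. All probabilities are conditional on the attributes outside $B_k(v)$.

**Step 1: thick and thin nodes.** Call $y$ *thick* if $|\Sigma_j(y)|\ge\Delta^{2m}$ for some $j\le\rho$, and *thin* otherwise. This depends only on the graph. A thin node satisfies
$$|B_\rho(y)|\le(\rho+1)\Delta^{2m}\le\Delta^{3m}.\tag{3}$$

Let $y$ be thick, with $j$ as above. Sphere sizes grow by a factor of at most $\Delta$ per level. So $j\ge2m$, and the spheres of radii $j-m+1,\dots,j$ each have at least $\Delta^m$ nodes. Since $(\Delta+1)/\varepsilon\le\Delta^{m/2}$, the bound in Lemma A.1 is at most $\Delta^{-m/4}$ for each of them.

Apply (F3) to the events $T_i(y)=\sigma|_i$ for these radii $i$ in increasing order. For every tree $\sigma$, we get
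$$\Pr\big[T_\rho(y)=\sigma\mid(x_u)_{u\notin B_\rho(y)}\big]\le\Delta^{-m^2/4}\le\Delta^{-16L}.\tag{4}$$

**Step 2: centers and links.** Fix a breadth-first tree of $B_k(v)$, and write $|u|=d(v,u)$. A node $w$ is a *center* if $L$ divides $|w|$ and $w$ has a descendant at depth $|w|+L+\rho$. Let $K$ be the number of centers.

If $K=0$, then $N\le\Delta^{3L+1}$. The attribute of the root alone gives the bound $1-\varepsilon\le e^{-1/t}\le e^{-cN}$.

Now assume $K\ge1$, so that $v$ is a center. If a node has depth $h\ge L+\rho$, its ancestor at depth $(\lfloor(h-\rho)/L\rfloor-1)L$ is a center within distance $3L$. All other nodes are within $3L$ of $v$. Therefore
$$N\le K\Delta^{3L+1}.\tag{5}$$

For each center $w'\ne v$, its ancestor $w$ at distance $L$ is also a center. Call $(w,w')$ a *link*. Let $w=y_0,y_1,\dots,y_t=w'$ be the nodes spaced $\rho$ apart on its tree path. Let $i^*$ be the largest $i\ge1$ for which $y_i$ is thick, and put $i^*=0$ if there is none. Write $y=y_{i^*}$.

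The link is *bad* if $i^*\ge1$ and some $u\in B_L(w)$ satisfies
$$d(u,y)>2\rho\quad\text{and}\quad T_\rho(u)=T_\rho(y).$$

**Step 3: few links are bad.** If $d(u,y)>2\rho$, then $T_\rho(u)$ is determined by the attributes outside $B_\rho(y)$. By (4) and a union bound over $u$, the conditional probability that the link is bad, given those attributes, is at most $p=\Delta^{1-15L}$.

Badness depends only on the attributes in $B_{3L}(w')$. Also, $B_\rho(y)$ lies inside both $B_{3L}(w')$ and $B_k(v)$. Call a family of links *separated* if their lower endpoints $w'$ are pairwise more than $6L$ apart. By (F3), any $j$ separated links are all bad with probability at most $p^j$.

Put $R=\Delta^{6L+1}$ and $j=\lceil K/(tR)\rceil$. From $K/t$ or more bad links, a greedy choice extracts $j$ separated ones. Thus
$$\Pr[\text{at least }K/t\text{ links are bad}]\le\binom Kjp^j\le(etRp)^j\le4^{-j}.\tag{6}$$

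**Step 4: guessing the subtrees at the centers.** Let $\Theta(u)=T_{k-|u|}(u)$. By (F1), $\Theta(b)\in D_\ell(\Theta(a))$ whenever $b$ is a descendant $\ell$ levels below $a$.

Fix a total order on trees. An *instruction* for a link $(w,w')$ converts a guess $\theta$ for $\Theta(w)$ into a guess for $\Theta(w')$. There are two kinds.

- A *long* instruction is a positive integer $\alpha\le\Delta^{L+1}$. It returns the $\alpha$-th element of $D_L(\theta)$.
- A *short* instruction consists of positive integers $\alpha\le\Delta^{2\rho+1}$ and $\alpha_i\le|B_\rho(y_i)|$ for $i^*\le i<t$. It first selects the $\alpha$-th element of
$$\{\theta'\in D_{i^*\rho}(\theta):\theta'|_\rho=T_\rho(y)\}.\tag{7}$$
Then, for $i=i^*,\dots,t-1$, it replaces the current tree $\theta'$ by the $\alpha_i$-th element of $D_\rho(\theta')$.

The result is undefined if $\theta$ is undefined or a requested element does not exist. Note that the filter in (7) uses the actual attributes around $y$.

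All $y_i$ with $i>i^*$ are thin. By (3), the number of short instructions for a link is at most
$$\Delta^{2\rho+1}\cdot\Delta^{\rho+1}\cdot\Delta^{3m(t-1)}\le\Delta^{6\rho}.$$

Suppose that $\theta=\Theta(w)$. By (F1), some long instruction returns $\Theta(w')$. We claim that if the link is not bad, some short instruction does too.

The set (7) contains $\Theta(y)$. If $i^*=0$, it has one element. Otherwise, since the link is not bad, each of its elements is the subtree of a node in $B_{2\rho}(y)$. So it has at most $\Delta^{2\rho+1}$ elements, and a permitted $\alpha$ selects $\Theta(y)$. Each subsequent list $D_\rho(\Theta(y_i))$ contains $\Theta(y_{i+1})$ and has at most $|B_\rho(y_i)|$ elements. This proves the claim.

A *plan* assigns an instruction to every link and uses fewer than $K/t$ long ones. The set of plans does not depend on the attributes, and its size is at most
$$2^K\,\Delta^{6\rho K}\,\Delta^{(L+1)K/t}\le\Delta^{8\rho K}.\tag{8}$$

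Starting from $\hat\Theta(v)=\tau$, a plan produces a guess $\hat\Theta(w)$ at each center. Call the plan *correct* if $\hat\Theta(w)=\Theta(w)$ at all centers. If $T_k(v)=\tau$ and fewer than $K/t$ links are bad, then some plan is correct.

**Step 5: a fixed plan is rarely correct.** Fix a plan. It reads attributes only through (7). Hence $\hat\Theta(w)$ depends only on the attributes at depth at most $|w|+\rho$.

Consider the $KL$ pairs $(w,i)$ where $w$ is a center and
$$|w|+\rho<i\le|w|+\rho+L.$$
For each pair, choose a descendant $u(w,i)$ of $w$ at depth $i$. Let $E(w,i)$ be the event that $\hat\Theta(w)$ is defined and
$$T_{i-|w|}(w)=\hat\Theta(w)|_{i-|w|}.$$
A correct plan satisfies all of these events. Order them by $i$, and then by the breadth-first order of $w$. Centers that occur with the same $i$ have the same depth, since their depths are multiples of $L$.

Let $u=u(w,i)$. No earlier event depends on $x_u$:

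- An event with $i'<i$ depends only on attributes at depth at most $i'$.
- For an event $E(w'',i)$ with $w''$ earlier than $w$, fact (F4) gives $u\notin B_{i-|w''|}(w'')$. The guess $\hat\Theta(w'')$ reads only depths smaller than $i$.

The guess $\hat\Theta(w)$ does not depend on $x_u$ either. By (F2), once all other attributes are fixed, at most one value of $x_u$ satisfies $E(w,i)$. That value has conditional probability at most $1-\varepsilon$. By (F3), the plan is correct with probability at most
$$(1-\varepsilon)^{KL}\le e^{-\varepsilon t\rho K}\le\Delta^{-64\rho K}.\tag{9}$$

**Step 6: conclusion.** Combining (6), (8) and (9), and using $1\le j\le K$, we obtain
$$\Pr[T_k(v)=\tau]\le4^{-j}+\Delta^{-56\rho K}\le2\cdot4^{-j}\le2^{-j}.$$
By (5), $j\ln2\ge N\ln2/(t\Delta^{9L+2})\ge cN$. $\square$

### B.2. Proof of Theorem 2

**Equal subtrees are close.** If $d(u,v)>2r$, then $T_r(u)$ is determined by the attributes outside $B_r(v)$. Theorem 1 and (1) give $\Pr[T_r(u)=T_r(v)]\le n^{-8}$. A union bound over pairs proves the first claim. Assume from now on that it holds.

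**Distances.** Paths in $G$ project to walks in $Q$, so $d_Q\le d$.

For the other inequality, let $\theta_0,\dots,\theta_\ell$ be a path in $Q$ with $\ell\le s$. Let $u$ and $v$ be any nodes whose $(r+s)$-subtrees are $\theta_0$ and $\theta_\ell$. We construct a walk $u=u_0,\dots,u_\ell$ in $G$ with
$$T_{r+s-i}(u_i)=\theta_i|_{r+s-i}.$$
Given $u_i$, choose an edge $ab$ of $G$ whose endpoints have subtrees $\theta_i$ and $\theta_{i+1}$. The nodes $u_i$ and $a$ have the same $(r+s-i)$-subtree. Hence some neighbor $u_{i+1}$ of $u_i$ has the same $(r+s-i-1)$-subtree as $b$.

At the end, $T_r(u_\ell)=T_r(v)$, and so $d(u,v)\le\ell+2r$. A path of arbitrary length $\ell$ in $Q$ splits into at most $1+\ell/s$ pieces of length at most $s$. Adding the bounds for the pieces gives (2).

**Modified attributes.** Let $d(u,v)>2r$ and $N=|B_r(v)|\ge|B_r(u)|$. Put $M=(e/(\eta\varepsilon))^{\eta N}$, and condition on the attributes outside $B_r(v)$. Since $|\mathcal X|\le1/\varepsilon$, the allowed modifications produce at most $M$ different trees at $u$.

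Fix one such tree $\tau$. Let $A$ be the set of assignments on $B_r(v)$ that give $T_r(v)=\tau$. For $x'\in A$ and $J\subseteq B_r(v)$, the probability that $x$ agrees with $x'$ outside $J$ is at most $\varepsilon^{-|J|}\Pr[x=x']$. Sum over $x'\in A$ and over all $J$ of size $\lfloor\eta N\rfloor$. By Theorem 1, $x$ can be modified into $A$ with probability at most $Me^{-cN}$.

For sufficiently small $\eta$, the total probability for the pair is at most $M^2e^{-cN}\le e^{-cN/2}\le n^{-4}$. A union bound over pairs gives the first claim for all allowed modifications at once. The deduction of (2) from that claim was deterministic. $\square$

### B.3. Proof of Theorem 3

We use two deterministic algorithms for a parallel random-access machine (PRAM) with concurrent reads and writes. Consider an undirected graph with at most $q$ nodes and edges. Its connected components can be computed in $O(\log q)$ time with $O(q)$ processors (Shiloach and Vishkin, 1982). For fixed $\delta>0$, distances from one source can be approximated within a factor $1+\delta$ with $q(\log q)^{O(1)}$ work and $(\log q)^{O(1)}$ depth (Rozhoň et al., 2022).

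We show that a SAT can run these algorithms on $Q$. Below, $P$ denotes a sufficiently large polynomial in $n$.

**Names.** Choose a prime $p\ge\max(|\mathcal X|,(\Delta+1)n^4)$ of polynomial size. For $0\le j<r+s$, draw independent uniform $a_j,b_j\in\mathbb F_p$. Ignoring the mark, the extractor computes
$$h_0(v)=x_v,\qquad h_{j+1}(v)=x_v+a_j\prod_{u:\,uv\in E}\big(b_j-h_j(u)\big)\pmod p.$$
Sum aggregation suffices for this, since the integer power sums of orders $0,\dots,\Delta$ determine the multiset of neighboring values.

Distinct pairs consisting of an attribute and a multiset give distinct polynomials in $(a_j,b_j)$, of degree at most $\Delta+1$. By the Schwartz–Zippel lemma, two of them collide with probability at most $(\Delta+1)/p$. Take a union bound over at most $n$ rounds and $n^2/2$ pairs of nodes. With probability at least $1-1/(2n)$, two nodes have the same *name* $h_{r+s}$ exactly when they have the same $(r+s)$-subtree.

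One further round produces an integer *record* $e_v\in[0,P)$. It encodes the name of $v$, the multiset of its neighbors' names, and whether $v$ is marked. Together the records describe $Q$ and the image of $v_0$.

**Copying the record into the state.** The initial states include a constant coordinate and a [CLS] indicator. In one head, give [CLS] key and value $1$, and give all nodes key and value $0$. Let the query of $v$ be
$$\ln\frac{nw_v}{1-w_v},\qquad\text{where } w_v=\frac{e_v+1}{P+1}.$$
The head outputs exactly $w_v$. A second head with constant value $1$ reveals the degree factor. The node-wise map divides it out and recovers $e_v$ by rounding.

**Lookups.** Suppose that some tokens post an address $\kappa_u$ and a value $\nu_u$, and that each node holds a query $q_v$, all in $\{0,\dots,P\}$. Give a posting token the value $\nu_u$ and the logit
$$-\beta\big((P+1)(q_v-\kappa_u)^2+\nu_u\big).$$
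Give every other token, including [CLS], the value $-1$ and the logit $-\beta(P+\frac12)$. These logits are inner products of $(q_v^2,q_v,1)$ with vectors that depend only on $u$.

All tokens with maximal logit carry the same value. It is the least value posted at address $q_v$, or $-1$ if there is none. All other logits are smaller by at least $\beta/2$. With $\beta=2\lceil\ln(8(n+1)(P+1))\rceil$, the softmax average is within $1/8$ of that value. So one head followed by rounding performs an exact lookup. Both this step and the previous one tolerate rounding to $O(\log n)$ bits.

**Processors.** Regard the records as binary strings of a common length $\lambda=O(\log n)$. For $j=\lambda,\dots,0$, each node maintains the number of distinct records that share its prefix of length $j$. For $j=\lambda$ this number is $1$.

To pass from $j$ to $j-1$, each node posts its count at its prefix. It looks up the sibling prefix and adds the answer, counting an absent prefix as zero. If its own $j$-th bit is $1$, it also adds the answer to a running rank that starts at zero.

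After $\lambda$ layers, each node knows the number $n'$ of distinct records and the rank of its own record among them. Nodes of equal rank act as identical copies of one processor.

**Memory.** To simulate $\mathcal T$ PRAM steps, let each processor remember its own writes. A write of the word $\xi$ at time $i$ is posted in head $i$ of every later layer, at its memory address. Its value encodes the pair $(\mathcal T-i,\xi)$ in lexicographic order.

A read queries all heads and takes the least answer other than $-1$. This returns the most recent write, with conflicts resolved in favor of the least word. If all answers are $-1$, the cell is unwritten. The simulation uses $O(\mathcal T)$ layers, heads and coordinates.

**Conclusion.** The graph $Q$ has at most $n'$ nodes and $\Delta n'$ edges. The $n'$ processors renumber its nodes by parallel sorting, find the marked component, and approximate the distances within it. The total work is $n'(\log n)^{O(1)}$, so standard scheduling gives $\mathcal T=(\log n)^{O(1)}$.

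Each node then reads an estimate with $d_Q(v,v_0)\le\hat d(v)\le(1+\delta)d_Q(v,v_0)$. Theorem 2 gives the stated inequalities. The failure probability is at most $1/(2n)+1/(2n^2)\le1/n$. $\square$

### B.4. Proof of Theorem 4

**Part 1.** For a fixed rule $g$, let $f_v$ indicate the event $g(S_k(v))=y_v$. Each attribute influences at most $W$ of these indicators.

We use the inequality of Finner (1992). If $\psi_v$ are nonnegative functions of independent variables, and each variable occurs in at most $W$ of them, then $\mathbb E\prod_v\psi_v\le\prod_v(\mathbb E\psi_v^W)^{1/W}$. Together with Hoeffding's lemma, this gives
$$\mathbb E\exp\Big(\lambda\sum_v(f_v-\mathbb Ef_v)\Big)\le\exp\big(\lambda^2nW/8\big)\quad\text{for all real }\lambda.$$
The expected maximum of $2^b$ such centered sums is therefore at most $\sqrt{nWb\ln2/2}$. The rule selected by $Z$ deviates from its mean by at most this maximum. Dividing by $n$ proves the claim.

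**Part 2.** Let $\mathcal H_k$ be the multiset of all $k$-subgraphs. We first show that the output of a radius-$k$ SAT at $v$ has the form $F(S_k(v),\mathcal H_k)$.

Suppose that the current states have this form with radius $j$, and that the state of [CLS] is a function of $\mathcal H_j$. An extractor of radius $j'$ returns a function of $S_{j+j'}(v)$ and $\mathcal H_j$. The attention output at $v$ depends only on its query and on the multiset of key–value pairs, and $\mathcal H_{j+j'}$ determines that multiset. The degree of $v$ is visible because $j+j'\ge1$. Induction over the layers proves the claim.

Let $M$ be the number of isomorphism types of unattributed rooted $k$-balls in $G$. At most $b=M|\mathcal X|^W$ attributed types are possible. The table of $F(\cdot,\mathcal H_k)$ on these types is a $b$-bit summary, so Part 1 applies.

Listing $\Delta$ neighbor slots for each node shows that $M\le(W+1)^{\Delta W}$. For vertex-transitive graphs, $M=1$. For planar graphs, $M\le e^{O(W)}$, because a ball has at most $3W$ edges and there are $e^{O(q)}$ rooted planar maps with $q$ edges (Tutte, 1963).

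In each case, the assumed bound on $W$ gives $b\le\sqrt n$ when $c'$ is small enough. The error term in Part 1 is then at most $n^{-1/4}\sqrt W\le n^{-1/5}$ for large $n$. For randomized models, condition on the parameters. $\square$

### B.5. Proof of Corollary 5

For Part 1, take $C'=(\Delta+1)^2C$. Then $k\ge2$ and $|B_{k-2}(v)|\ge C\ln n$. Apply Theorem 3 with $s=1$ and the least $r$ that satisfies (1), and test whether $\hat d(v)$ is finite.

For Parts 2 and 3, observe that at most $W$ nodes see the mark. At all other nodes, the model applies a selected rule to an unmarked subgraph, and the selection is a function of the attributes. For a SAT, the selected rule is the table from Section B.4 restricted to unmarked types. The accuracy is therefore within $W/n$ of that of a model with a summary on the unmarked graph.

The two copies have identically distributed attributes and opposite labels. So every fixed rule has expected accuracy exactly $1/2$ on the unmarked graph. By Theorem 4, the expected accuracy of the model is at most
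$$\frac12+\frac Wn+\sqrt{\frac{Wb}{2n}}.$$
For a SAT with $W\le c'\ln n$, we have $b\le|\mathcal X|^W\le\sqrt n$, which gives Part 2. If $b\ge1$ and $Wb<n/100$, the bound is less than $0.6$, which gives Part 3. $\square$
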